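\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Dimension six is the threshold for randomized polynomial acceleration of the gradient method on smooth Polyak-\L ojasiewicz functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A dimension threshold under the P\L\ inequality}
\institute{}
\maketitle

\begin{abstract}
Let $f$ be an $L$-smooth function on $\mathbb{R}^n$ that satisfies the Polyak-\L ojasiewicz (P\L) inequality with constant $\mu_p$, and let $\kappa=L/\mu_p$. The gradient method reaches relative accuracy $\epsilon$ in $O(\kappa\log\frac1\epsilon)$ steps, which is known to be optimal if the dimension may grow with $\kappa$. We determine the fixed dimensions in which a randomized method, querying function values and gradients, can lower the exponent of $\kappa$. For $n\le5$ we give a method that uses $O(\kappa^{1-c}\log\frac1\epsilon)$ queries, where $c>0$ is a small absolute constant. For $n\ge6$, large $\kappa$ and $\epsilon\le1/\kappa$, we show that no method improves on $\kappa\log\frac1\epsilon$ by more than a factor $O(\log\kappa\,(\log\log\kappa)^3)$. The same threshold holds for finding $\epsilon$-stationary points of smooth functions on $\mathbb{R}^n$ with bounded initial gap: randomized methods can lower the exponent in the classical $O(\epsilon^{-2})$ bound if and only if $n\le5$.
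\keywords{Non-convex optimization \and Gradient method \and Polyak-\L ojasiewicz inequality \and Oracle complexity \and Randomized algorithms}
\end{abstract}

\section{Introduction}
We study the problem
\begin{align}\label{P}
f^\star:=\inf_{x\in\mathbb{R}^n}f(x),
\end{align}
where $f^\star>-\infty$ and $f$ is $L$-smooth, that is, $\nabla f$ is $L$-Lipschitz. Convexity is not assumed. The reference method for \eqref{P} is Algorithm \ref{Alg1}.

\begin{algorithm}
\caption{Gradient method}\label{Alg1}
\begin{algorithmic}
\State Given $x^1\in\mathbb{R}^n$, set $x^{k+1}=x^k-\tfrac1L\nabla f(x^k)$ for $k=1,2,\ldots$
\end{algorithmic}
\end{algorithm}

\begin{definition}
The function $f$ satisfies the P\L\ inequality with constant $\mu_p>0$ if
\begin{align}\label{PL}
f(x)-f^\star\le\tfrac1{2\mu_p}\|\nabla f(x)\|^2,\qquad\forall x\in\mathbb{R}^n.
\end{align}
We write $\kappa=L/\mu_p$.
\end{definition}

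\begin{theorem}{\cite[Theorem 4]{Polyak}}\label{T.Polyak}
Under \eqref{PL}, each step of Algorithm \ref{Alg1} multiplies $f(x^k)-f^\star$ by at most $1-1/\kappa$.
\end{theorem}

Abbaszadehpeivasti, de Klerk and Zamani \cite{AKZ} lowered this factor to $\frac{2\kappa-2}{2\kappa+1}$. They also showed that \eqref{PL} is necessary for a uniform contraction of this kind, and they raised the question of how fast methods perform on this class. The exact factor for Algorithm \ref{Alg1} is now known to be $(1-1/\kappa)^2$ \cite{CK}; see \cite{Karimi,HL,RHT} for related analyses. All these bounds lead to an iteration count proportional to $\kappa$. Yue, Fang and Lin \cite{YFL} proved that deterministic first order methods need $\Omega(\kappa\log\frac1\epsilon)$ queries, but their hard function has on the order of $\kappa\log\frac1\epsilon$ variables.

This leaves open whether ill-conditioned P\L\ problems with few variables are hard. In the convex case they are not, since cutting plane methods depend only logarithmically on $\kappa$ when $n$ is fixed \cite{NY}. We show that without convexity the answer changes between five and six variables.

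We use the black-box model. A method knows $x^1$ and the parameters of the class. It queries points adaptively, possibly at random, and receives $f$ and $\nabla f$ at each of them. Only queries are counted.

\begin{definition}
Let $\mathsf{P}_n(\kappa,\epsilon)$ be the least number of queries with which some method finds, with probability at least $\frac23$, a point $x$ with
\[
f(x)-f^\star\le\epsilon\,(f(x^1)-f^\star),
\]
for every $L$-smooth $f$ on $\mathbb{R}^n$ that satisfies \eqref{PL}. Let $\mathsf{S}_n(K)$, where $K=L\Delta/\epsilon^2$, be the corresponding number for finding a point with $\|\nabla f(x)\|\le\epsilon$, for every $L$-smooth $f$ on $\mathbb{R}^n$ with $f(x^1)-f^\star\le\Delta$.
\end{definition}

By rescaling, these numbers depend only on the indicated arguments. Algorithm \ref{Alg1} gives $\mathsf{P}_n(\kappa,\epsilon)=O(\kappa\log\frac1\epsilon)$ and $\mathsf{S}_n(K)=O(K)$. Our main results are as follows.

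\begin{theorem}\label{T.PL}
There are absolute constants $c,C>0$ such that:
\begin{enumerate}[i)]
\item If $n\le5$, $\kappa\ge1$ and $\epsilon\le\frac12$, then $\mathsf{P}_n(\kappa,\epsilon)\le C\kappa^{1-c}\log\frac1\epsilon$.
\item If $n\ge6$, $\kappa\ge C$ and $\epsilon\le\frac1\kappa$, then
\[
\mathsf{P}_n(\kappa,\epsilon)\ge\frac{c\,\kappa\log\frac1\epsilon}{\log\kappa\,(\log\log\kappa)^3}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T.S}
There are absolute constants $c,C>0$ such that:
\begin{enumerate}[i)]
\item If $n\le5$ and $K\ge1$, then $\mathsf{S}_n(K)\le CK^{1-c}$.
\item If $n\ge6$ and $K\ge C$, then $\mathsf{S}_n(K)\ge cK/(\log\log K)^3$.
\end{enumerate}
\end{theorem}

The gain $c$ in the exponent is small and we do not compute it. The method behind the upper bounds serves to locate the threshold and is not meant for practical use.

Let us compare Theorem \ref{T.S} with earlier work. Carmon et al.\ \cite{Carmon} proved $\mathsf{S}_n(K)=\Omega(K)$ when $n$ grows polynomially with $K$. At the other end, $\mathsf{S}_1(K)=O(\log K)$ \cite{CBS} and $\mathsf{S}_2(K)=O(\sqrt K)$ \cite{HZ}. On the unit cube, the exponent of the gradient method can be lowered in every fixed dimension \cite{Vavasis}; see also \cite{BM}. Theorem \ref{T.S} shows that this fails on $\mathbb{R}^n$. We are not aware of a published polynomial improvement on $O(K)$ for any $n\ge3$, or of a published nearly linear lower bound in any fixed dimension.

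Several of our tools have earlier origins. Combining random sampling with local descent goes back to Aldous \cite{Aldous}. Lower bounds based on a hidden random path were developed in \cite{Aldous,Aaronson}, and the use of one coordinate as a clock is due to Zhang \cite{Zhang}. Paths were turned into valleys of smooth functions in \cite{Vavasis,BM,HZ}. The obstacle in our setting is that a valley of depth $D$ must have width of order $\sqrt D$, so that deep valleys are easy to see. The upper bound exploits this on many scales at once. The lower bound overcomes it by nesting valleys inside wide chambers.

The paper is organized as follows. Section \ref{sec.upper} proves the upper bounds and Section \ref{sec.lower} proves the lower bounds. The two sections are independent. We close with some open questions.

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for the closed ball and $\vol$ for Lebesgue measure, and we put $a_+=\max\{a,0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

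\section{Acceleration in dimension at most five}\label{sec.upper}
By adding dummy variables we may take $n=5$. After rescaling, $f$ is $1$-smooth, $f(x^1)-f^\star\le K$, and we seek a point with $\|\nabla f(x)\|\le1$. We call such a point \emph{stationary}. Every algorithm in this section halts as soon as it queries one.

We use the partial order known from Ekeland's principle \cite{Ekeland},
\[
y\preceq x\quad\Longleftrightarrow\quad f(y)+\tfrac14\|y-x\|\le f(x).
\]
A \emph{unit step} replaces a non-stationary $x$ by $x-\nabla f(x)/\|\nabla f(x)\|$. It lowers $f$ by at least $\frac12$. A \emph{routine} is a randomized procedure which, when called at a point $a$, makes some queries and returns a point $y\preceq a$. It may store information between calls. Each routine has a \emph{period} $\tau\ge1$.

\begin{algorithm}
\caption{Gradient method with auxiliary routines}\label{Alg2}
\begin{algorithmic}
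\State Fix a finite list of routines, set $x=x^1$, and repeat:
\State 1. While some routine has never been called, or was last called at a point $a$ for which $f(a)-f(x)$ is at least its period, call it at $x$ and replace $x$ by its output.
\State 2. Take a unit step from $x$.
\end{algorithmic}
\end{algorithm}

Let $z^1,\dots,z^T$ be the points from which Algorithm \ref{Alg2} takes the unit steps in line 2. The following facts are immediate.
\begin{enumerate}[(a)]
\item If $i\le l$, then $f(z^l)+\frac14\|z^l-z^i\|\le f(z^i)-\frac14(l-i)$.
\item A routine of period $\tau$ is called at most $K/\tau+1$ times. If its last call before step $i$ was at $a$, then $z^i\preceq a$, $f(a)<f(z^i)+\tau$ and $\|a-z^i\|\le4\tau$. A given call is the last one for at most $3\tau$ steps.
\item If $R\le K$, the points $z^i$ meet $O(K/R)$ cubes of a grid of cubes of diameter $R$. Indeed, two of them whose values differ by at most $R$ are at distance at most $4R$.
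\end{enumerate}

Our routines will use far fewer than $K$ queries in total, so the task is to bound $T$. We do this by a volume argument. Define
\[
V_i(H,R)=\{y\in B(z^i,R):\ f(y)\le f(z^i)+H\}.
\]
A unit step is taken only when the routines have failed to make progress. We will deduce from this that the sets $V_i$ are large, and eventually that there is no room for many of them.

\begin{definition}\label{D.adm}
A triple $(h,\rho,w)$ of positive numbers is \emph{admissible} if there are $c>0$ and, for each large real $N$, a list of $O(1)$ routines with the following property. Fix a sufficiently large $D$, let $K=N^D$, and run Algorithm \ref{Alg2} with any list that includes these routines. Then, with probability $1-o(1)$ as $N\to\infty$:
\begin{enumerate}[i)]
\item these routines make $O(KN^{-c})$ queries;
\item there is a set $G$, containing all but $O(KN^{-c})$ of the indices $1,\dots,T$, such that
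\begin{align}\label{Hall}
\vol\bigcup_{i\in I}V_i(N^h,N^\rho)\ge N^w|I|,\qquad\forall I\subseteq G.
\end{align}
\end{enumerate}
The estimates must be uniform in $f$ and in the other routines. We denote by $\mathcal{A}$ the closure of the set of admissible triples in $(0,\infty)^3$.
\end{definition}

Admissibility is preserved if $h$ or $\rho$ is increased. It is also preserved if the triple is multiplied by a positive number, as one sees by replacing $N$ with a power of $N$. The same holds for membership in $\mathcal{A}$.

\subsection{Searching on two grids}
The first routine explores a sublevel set on a coarse grid. If that set is small, random sampling followed by a search on a fine grid produces a large decrease.

\begin{lemma}\label{L.grid}
$(\frac75,1,\frac72)\in\mathcal{A}$.
\end{lemma}
\begin{proof}
Fix a small $\eta>0$ and put
\[
P=N^\eta,\quad R=\lceil PN\rceil,\quad b=\lceil N/P^3\rceil,\quad\delta_0=\sqrt{N/P},\quad\delta_1=\lfloor N^{1/5}\rfloor\delta_0.
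\]
Fix a grid of closed \emph{coarse} cubes of diameter $\delta_1$, and subdivide each into at most $N$ \emph{fine} cubes of diameter $\delta_0$. Two cubes of the same grid are adjacent if they intersect. In each coarse cube choose, once and for all, $\lceil P\rceil$ independent uniform points, called \emph{marks}.

Consider a call at $a$. Let $\bar a\in\mathbb{Z}^5$ be nearest to $a$, so that $\|a-\bar a\|<2$. Put
\[
\varphi(y)=f(y)+\tfrac14\|y-\bar a\|,\qquad\lambda=\lceil\varphi(a)\rceil.
\]
If $\varphi(y)\le\lambda-g$ with $g\ge2$, then $y\preceq a$ and $f(y)\le f(a)-g+2$.

For a cube $Q$ with centre $q$ and diameter $\delta$, let $e(Q)=\delta(\|\nabla f(q)\|+\delta)$. Then $|\varphi-\varphi(q)|\le e(Q)$ on $Q$. We call $Q$ \emph{$\ell$-low} if $\varphi(q)-e(Q)\le\ell$, and \emph{steep} if $\|\nabla f(q)\|\ge P\delta$. A cube that contains a point with $\varphi\le\ell$ is $\ell$-low. If $Q$ is $\ell$-low and $N$ is large, then
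\begin{align}
\varphi(q-\nabla f(q))&\le\ell-\tfrac14P^2\delta^2&&\text{if $Q$ is steep},\label{steep}\\
\max\nolimits_Q\varphi&\le\ell+4P\delta^2&&\text{otherwise}.\label{flat}
\end{align}
Indeed, with $g=\|\nabla f(q)\|$, the left side of \eqref{steep} is at most $\ell+e(Q)-\frac12g^2+\frac14g\le\ell-\frac14g^2$. Inequality \eqref{flat} follows from $e(Q)\le2P\delta^2$.

Let $Q_0$ be a coarse cube containing $a$. Let $\Gamma$ be the connected component of $Q_0$ among the $\lambda$-low coarse cubes that meet $B(\bar a,R+2)$, and let
\[
E=\{y\in\textstyle\bigcup\Gamma:\ \varphi(y)\le\lambda-N\}.
\]
The routine has period $N/P$ and proceeds as follows.
\begin{enumerate}[1.]
\item Traverse $\Gamma$ from $Q_0$. If the visited cube is steep, return $q-\nabla f(q)$. Otherwise \emph{open} it, unless it was opened in an earlier call. To open a cube is to query its marks and the centres of the adjacent cubes, and to store the answers. Once $b$ cubes have been opened in this call, return $a$; the call is then \emph{full}.
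\item If a mark lies in $E$, return it.
\item Let $y^k$ be the result of $k$ unit steps from $a$. Compute $y^{k_0}$ for $k_0=\lceil20N\rceil$. Starting from a fine cube containing $y^{k_0}$, traverse its component among the $(\lambda-5N)$-low fine cubes in $\bigcup\Gamma$. If the visited cube is steep, return $q-\nabla f(q)$. If $\varphi(q)\le\lambda-R/5$, return $q$.
\item Compute $y^k$ for all $k\le R$.
\end{enumerate}

We claim that stage 4, if reached, finds a stationary point. Suppose not. Then $\varphi(y^k)\le\lambda-k/4$ for all $k\le R$, and consecutive points $y^k$ lie in equal or adjacent cubes. Hence all coarse cubes containing these points belong to $\Gamma$, and stage 3 reaches a fine cube containing $y^R$. This cube is either steep or satisfies $\varphi(q)\le\lambda-R/4+2N\le\lambda-R/5$. In both cases stage 3 returns a point, a contradiction.

For fixed $f$, the set $E$ is determined by $(\bar a,\lambda,Q_0)$. Since $a\preceq x^1$, this triple takes only polynomially many values in $N$. A fixed set of volume larger than $\vol Q_0$ contains no mark with probability at most $e^{-P}$. Thus, with probability $1-o(1)$, every call that reaches stage 3 has $\vol E\le\vol Q_0$. Assume this from now on.

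We count the queries. Stage 1 costs $O(bP)$ per call, and $O(K/P)$ in total. By \eqref{flat}, the non-steep cubes visited in stage 3 lie in $E$, so there are at most $N$ of them. Stage 3 therefore costs $O(N)$. By \eqref{steep}, it lowers $f$ by at least $R/6$ unless the algorithm halts, so its total cost is $O(K/P)$. Stage 4 occurs at most once and costs $O(R)$. This proves i) of Definition \ref{D.adm}.

A call that is not full either halts the algorithm or lowers $f$ by at least $N-2$. Let $G$ consist of the indices $i$ for which the last call before step $i$ was full. By (b), $G$ omits $O(K/P)$ indices. For $i\in G$, the $b$ cubes opened in that call lie in $V_i(5N^{7/5},2R)$, by \eqref{flat} and (b). A set $I\subseteq G$ involves at least $|I|P/(3N)$ calls, and no cube is opened twice. Hence
\[
\vol\bigcup_{i\in I}V_i(5N^{7/5},2R)\ge\frac{|I|P}{3N}\,b\,\vol Q_0\ge c\,|I|\,N^{7/2}P^{-9/2}.
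\]
So $(\frac75+\eta,1+2\eta,\frac72-5\eta)$ is admissible, and we let $\eta\to0$.\qed
\end{proof}

\subsection{Sampling in two stages}
The second routine samples a large ball, and then samples small balls around the points of moderate value that it has found. It can fail only if most of these points are far from the future iterates. This forces additional volume.

\begin{lemma}\label{L.sample}
Let $(h,\rho,w)$ and $(\sigma,\rho,w')$ belong to $\mathcal{A}$. Suppose that
\[
\rho\le\sigma\le\min\{h,\tfrac w3\},\qquad\rho<\tfrac w3,\qquad0<4\rho-w'<\sigma.
\]
Then $(h,\sigma,w+w'+\sigma-4\rho)\in\mathcal{A}$.
\end{lemma}
\begin{proof}
We first make the inequalities strict. Perturb $\sigma$ so that $\rho<\sigma<w/3$, and increase $h$ slightly. Multiply the second triple by a number slightly below one, and raise its middle entry back to $\rho$. Then approximate both triples by admissible ones with a common middle entry. As $\mathcal{A}$ is closed, it suffices to treat admissible triples $(h,\rho,w)$ and $(h',\rho,w')$ with
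\[
\max\{\rho,h'\}<\sigma<\min\{h,\tfrac w3\},\qquad0<4\rho-w'<\sigma.
\]
Put $H=N^h$, $H'=N^{h'}$, $R=N^\rho$, $S=N^\sigma$, $P=N^\eta$ and $p=N^{w'-4\rho}/P^2$. Take $\eta>0$ so small that
\begin{align}\label{room}
\frac RP,\qquad\frac{pS}{P^2},\qquad\frac{S}{P(H'+R)},\qquad\frac{N^w}{P^3S^3}
\end{align}
all tend to infinity with $N$.

We use the routines of both triples and one new routine of period $S$. When called at $a$, it draws $\lceil S/P\rceil$ uniform points from $B(a,6S)$. It keeps those that lie in
\[
Y=\{y\in B(a,6S):\ f(y)\le f(a)+H\},
\]
but only the first $\lceil pS/P^2\rceil$ of them. For each kept point $y$, it draws $\lceil P/p\rceil$ uniform points from $B(y,3R)$. It returns a sample $z\preceq a$ of least value, or $a$ if there is none. A call costs $O(S/P)$, so the total cost is $O(K/P)$.

For an integer $\lambda$, let $Y_\lambda$ be the set of $y\in Y$ for which $\{z\preceq a: f(z)\le\lambda\}$ fills at least a fraction $p$ of $B(y,3R)$. Put
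\[
v=\max\Big\{\frac{P^2\vol B(a,6S)}{S},\ \frac{P^3\vol Y}{pS}\Big\}.
\]
Let $\lambda^*$ be the least integer with $\vol Y_{\lambda^*}\ge v$, if there is one. By the choice of $v$, a point of $Y_{\lambda^*}$ is drawn and kept with probability at least $1-2e^{-P}$. In that case the output has value at most $\lambda^*$ with probability at least $1-e^{-P}$. Consequently, with probability $1-o(1)$, every call satisfies
\begin{align}\label{small}
\vol Y_\lambda<v\quad\text{for all integers $\lambda$ below the value of its output.}
\end{align}
Assume \eqref{small} and the conclusions of Definition \ref{D.adm} for both triples. Let $G_0$ be the intersection of their two index sets.

Partition $\mathbb{R}^5$ into cubes of diameter $R$. For each cube, delete from $G_0$ the last $\lceil R/P\rceil$ indices $l$ with $z^l$ in that cube, or all of them if there are fewer. Call the result $G_1$. Applying \eqref{Hall} to the deleted indices gives
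\begin{align}\label{dense}
\vol V_l(H',2R)\ge N^{w'}R/P\ge p\,\vol B(0,3R),\qquad l\in G_1.
\end{align}
Next, partition $\mathbb{R}^5$ into cubes of diameter $S$, and delete from $G_1$ the last $2\lceil S/P\rceil$ indices in each cube. Call the result $G$. By (c), only $O(K/P)$ indices have been deleted.

Fix $i\in G$ and consider the last call of the new routine before step $i$, made at $a$. Let $d_i$ be the number of $l\in G_1$ such that $l\ge i$ and $z^l$ lies in the same cube of diameter $S$ as $z^i$. Then $d_i\ge2\lceil S/P\rceil$, so at least $d_i/2$ of these indices satisfy $l-i\ge S/P$. For such an $l$ and any $z\in V_l(H',2R)$, facts (a) and \eqref{room} give
\[
f(z)+\tfrac14\|z-z^i\|\le f(z^i)-\tfrac{S}{4P}+H'+\tfrac R2\le f(z^i)-1.
\]
Thus $z\preceq z^i\preceq a$ and $f(z)\le\lambda:=\lceil f(z^i)\rceil-1$. Every $y\in V_l(H,R)$ lies in $Y$, and $B(y,3R)$ contains $V_l(H',2R)$. By \eqref{dense}, $V_l(H,R)\subseteq Y_\lambda$. Now \eqref{Hall} and \eqref{small} yield
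\[
\tfrac12N^wd_i\le\vol Y_\lambda<v.
\]
The first term in the definition of $v$ is $O(P^2S^4)$. By \eqref{room}, this is less than $N^wS/P\le\frac12N^wd_i$. So $v$ equals the second term. Since $Y\subseteq V_i(2H,10S)$, we obtain
\[
\vol V_i(2H,10S)\ge\tfrac12\,d_i\,N^{w+w'+\sigma-4\rho}P^{-5}.
\]
Given $I\subseteq G$, apply this to the first index $i\in I$ in each cube of diameter $S$. For that index, $d_i$ is at least the number of indices of $I$ in the cube. The sets $V_i(2H,10S)$ belonging to different cubes overlap with bounded multiplicity. Hence $(h+\eta,\sigma+\eta,w+w'+\sigma-4\rho-6\eta)$ is admissible.\qed
\end{proof}

\subsection{Proof of the upper bounds}
\begin{proposition}\label{P.triple}
There is an admissible triple with $w>4\rho$.
\end{proposition}
\begin{proof}
By Lemma \ref{L.grid} and scaling, $(1,\frac57,\frac52)\in\mathcal{A}$, and so $(1,\frac56,\frac52)\in\mathcal{A}$. Suppose that $(1,\frac56,w)\in\mathcal{A}$ with $\frac52\le w\le\frac{20}7$. Scaling by $\frac56$ and using $\frac{25}{36}\le\frac57$ gives $(\frac56,\frac57,\frac56w)\in\mathcal{A}$. Lemma \ref{L.sample}, applied to $(1,\frac57,\frac52)$ and this triple, gives
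\[
(1,\tfrac56,\tfrac56w+\tfrac{10}{21})\in\mathcal{A}.
\]
Iterating from $w=\frac52$ and passing to the limit, we get $(1,\frac56,\frac{20}7)\in\mathcal{A}$.

Scaling by $\frac{20}{21}$ and raising the middle entry gives $(\frac{20}{21},\frac56,\frac{400}{147})\in\mathcal{A}$. Lemma \ref{L.sample}, applied to the last two triples, gives $(1,\frac{20}{21},\frac{470}{147})\in\mathcal{A}$. Hence $(1,1,\frac{470}{147})\in\mathcal{A}$.

Finally, if $(1,1,w)\in\mathcal{A}$ with $3<w<4$, then Lemma \ref{L.sample} gives $(1,1,2w-3)\in\mathcal{A}$. Three applications lead to $\frac{499}{147}$, $\frac{557}{147}$ and $\frac{673}{147}>4$. Any admissible triple close enough to $(1,1,\frac{673}{147})$ has the required property.\qed
\end{proof}

\begin{proof}[of Theorems \ref{T.S} i) and \ref{T.PL} i)]
Take the triple from Proposition \ref{P.triple}, fix a large $D$, and run Algorithm \ref{Alg2} with its routines for $N=K^{1/D}$. By (c), the union of all the sets $V_i(N^h,N^\rho)$ has volume $O(KN^{4\rho})$. Taking $I=G$ in \eqref{Hall} gives $|G|=O(KN^{4\rho-w})$. So for some $c>0$ and all large $K$, the algorithm halts within $O(K^{1-c})$ queries with probability at least $\frac23$. Bounded $K$ is covered by Algorithm \ref{Alg1}. This proves Theorem \ref{T.S} i). By restarting whenever the budget is exceeded, we also get a method that always succeeds and has expected cost $O(K^{1-c})$.

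Now let $f$ be $L$-smooth and satisfy \eqref{PL}. At a point with gradient norm $g$, the gap is at most $g^2/(2\mu_p)$. Finding a point with gradient norm at most $g/2$ is therefore an instance with $K=2\kappa$. After $m$ such halvings, the gap is at most
\[
4^{-m}\|\nabla f(x^1)\|^2/(2\mu_p)\le4^{-m}\kappa\,(f(x^1)-f^\star).
\]
The expected cost of relative accuracy $\epsilon$ is thus $O(\kappa^{1-c}\log\frac\kappa\epsilon)=O(\kappa^{1-c/2}\log\frac1\epsilon)$. Markov's inequality completes the proof.\qed
\end{proof}

\section{Lower bounds in dimension six}\label{sec.lower}
It suffices to treat $n=6$, since dummy variables preserve smoothness and \eqref{PL}. We construct a random function and bound the success probability of every deterministic method on it. Averaging over the random seed then covers randomized methods. The output of a method is counted as a query.

\subsection{Revealing a random function}
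Let $\xi_1,\dots,\xi_M$ be independent random variables, and let $\mathcal{F}_i$ be the $\sigma$-field generated by the first $i$ of them. Suppose that the functions $f_0,\dots,f_M=f$ and the closed sets $Z_1,\dots,Z_M$ are such that $f_i$ and $Z_i$ are determined by $\xi_1,\dots,\xi_i$, and $f_i=f_{i-1}$ outside $Z_i$. The \emph{rank} of $x$ is
\[
r(x)=\max\{i:\ x\in Z_i\},
\]
with $r(x)=0$ if there is no such $i$. Note that $f=f_i$ near $x$ whenever $i\ge r(x)$.

\begin{lemma}\label{L.reveal}
Suppose that $\mathbb{E}[(r(x)-i)_+\mid\mathcal{F}_i]\le A$ for all $x$ and $i$. Then the queries $x^1,\dots,x^T$ of any deterministic method satisfy $\mathbb{E}\max_lr(x^l)\le6AT$.
\end{lemma}
\begin{proof}
For fixed $x$, put $\pi_i(x)=\mathbb{P}(r(x)>i\mid\mathcal{F}_i)$. Let $\tau_0=0$, and let $\tau_l$ be the least $i\ge\max\{\tau_{l-1},r(x^l)\}$ with $\sum_{m\le l}\pi_i(x^m)\le\frac12$. It exists because $\pi_M=0$.

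Condition on $\tau_1,\dots,\tau_{l-1}$ and on $\xi_1,\dots,\xi_{\tau_{l-1}}$. These data determine $x^1,\dots,x^l$. The only restriction they place on the remaining variables is that $r(x^m)\le\tau_{l-1}$ for all $m<l$. Under the product law, this event has probability at least $\frac12$ by the definition of $\tau_{l-1}$. So the conditional law has density at most $2$ with respect to the product law.

Each $i$ with $\tau_{l-1}\le i<\tau_l$ satisfies $i<r(x^l)$ or $\sum_{m\le l}\pi_i(x^m)>\frac12$. Therefore
\[
\tau_T\le\sum_{l=1}^T\Big((r(x^l)-\tau_{l-1})_++2\sum_{i\ge\tau_{l-1}}\pi_i(x^l)\Big).
\]
For fixed $x$ and $j$ we have $\mathbb{E}[\sum_{i\ge j}\pi_i(x)\mid\mathcal{F}_j]=\mathbb{E}[(r(x)-j)_+\mid\mathcal{F}_j]\le A$. Hence each summand has expectation at most $6A$.\qed
\end{proof}

\subsection{The hard function}
Write $x=(t,y)\in\mathbb{R}\times\mathbb{R}^5$, and think of $t$ as time. The function will decrease with $t$ along a random curve $y=\gamma(t)$, which runs through nested chambers. The floor of a chamber slopes backwards and does not depend on where the curve runs inside it. Each chamber has a thick part, which hides smaller chambers, and a thin wide part, which hides the exit.

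\subsubsection*{Scales}
Fix a large absolute constant $\bar s$, and let $S$ be large. Define $s_{k+1}=S$ and $s_{j-1}=s_j^{3/4}$, where $k=O(\log\log S)$ is chosen so that $\bar s\le s_0<\bar s^{4/3}$. Put
\[
h_j=s_j^{2/3},\qquad b_j=s_j^{4/5},\qquad m_j=\lfloor s_j/s_{j-1}\rfloor,\qquad R=C_0(k+1)S,
\]
where the constant $C_0$ is chosen below. The construction rests on the relations
\begin{align}\label{scales}
h_j^2=s_{j+1},\qquad(s_j/h_j)^3=s_j,\qquad m_js_{j-1}^5\le b_j^5=s_j^2h_j^3=s_j^4.
\end{align}

\subsubsection*{Blocks and chains}
A \emph{block} of level $j\in\{0,\dots,k\}$ is a time interval in which $\gamma$ travels from a point $p$, called its centre, to a point $p'$. A \emph{chain} of level $j$ around $p_0$ consists of $m_{j+1}$ consecutive blocks of level $j$. Its $i$-th block leads from $p_{i-1}$ to
\[
p_i=p_0+\Theta(v_1+\dots+v_i).
\]
Here the $v_i$ are independent and uniform on $[-s_j,s_j]^5$. The map $\Theta$ folds each coordinate into $[-b_{j+1},b_{j+1}]$ by repeated reflection at the endpoints.

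A sum of $\nu$ independent uniform variables on $[-s_j,s_j]$ has a unimodal density bounded by $C/(s_j\sqrt\nu)$. After any shift and folding, its density is at most $C/(s_j\sqrt\nu)+C/b_{j+1}$. By \eqref{scales}, for $1\le\nu\le m_{j+1}-i$,
\begin{align}\label{walk}
\text{given $p_0,v_1,\dots,v_i$, the density of $p_{i+\nu}$ is at most }C/(\nu s_j^5).
\end{align}

On an interval $[R,t_1]$, the curve $\gamma$ runs through one chain of level $k$ around $0$. We set $\gamma(t)=0$ for $t\le R$.

\subsubsection*{Profiles}
Each level has a profile $\chi_j(t,y)\in[0,1]$. Dropping the index $j$ from $s_j,h_j,b_j$, let $\psi_X(y)=(1-\dist(y,X)^2/h^2)_+^2$ for a box $X$, and set
\[
\chi_j=1-(1-\psi_E)(1-\theta\psi_Q)(1-\theta\psi_W),
\]
where, in a block of level $j$ with centre $p$,
\begin{align*}
E&=\gamma(t)+a\,[-2h,2h]^5,\\
Q&=p+a'\,[-3b,3b]^5,\\
W&=p+a'\,\big([-2s,2s]^2\times[-5h,5h]^3\big).
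\end{align*}
The parameters $a,a',\theta\in[0,1]$ depend on $t$. Outside the blocks of level $j$, and at their endpoints, $a=\theta=0$. Then $\chi_j$ is the \emph{bump} $(1-\|y-\gamma(t)\|^2/h_j^2)_+^2$.

To \emph{move} a quantity means to interpolate linearly between two values during a time $s$, with a weight given by a fixed smooth monotone step function that is constant near both ends. In a block of level $0$, we only move $\gamma$ from $p$ to $p'$. A block of level $j\ge1$ has the following phases.
\begin{enumerate}[1.]
\item Wait for a time $s$.
\item Move $a$ from $0$ to $1$.
\item With $a'=0$, set $\theta=1$; this does not change $\chi_j$. Move $a'$ from $0$ to $1$.
\item Run a chain of level $j-1$ around $p$.
\item Move $\gamma$ to a uniform point $q_1$ of $p+[-b,b]^2\times[-h,h]^3$. Then move it to a uniform point $q_2$ of $p+[-s,s]^2\times[-h,h]^3$.
\item Draw $u$ uniformly from $[s/2,s]$. At elapsed time $\tau\in[0,3s]$, let $\gamma$ be $q_2$ with its third coordinate increased by $(\min\{\tau,2s\}-u)_+$, mollified in $\tau$ by a kernel supported in $[-h,h]$. We call $\tau=u-h$ the \emph{departure}.
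\item Move $\theta$ from $1$ to $0$.
\item Move $a$ from $1$ to $0$.
\item Move $\gamma$ to $p'$.
\end{enumerate}
All random choices are independent. The times of all phases are deterministic, and by induction a block of level $j$ lasts at most $11(j+1)s_j$. Level $j$ is \emph{open} in phases 2--8 of its blocks and \emph{closed} at all other times. Level $0$ is always closed. During a block of level $j$, all higher levels are in phase 4.

If $\bar s$ is large, the following facts can be read off from the definitions.
\begin{enumerate}[(A)]
\item During a block of level $j$, the support of $\chi_j(t,\cdot)$ lies in $p+[-6s_j,6s_j]^5$. For $j<k$, it therefore lies in the interior of the box $Q$ of level $j+1$, where $\chi_{j+1}=1$.
\item From the start of phase 4 until the departure, the support of $\psi_E$ lies in $Q\cup W$. So $\chi_j$ equals $\chi_j^0:=1-(1-\theta\psi_Q)(1-\theta\psi_W)$, which does not involve $\gamma$.
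\item The curve $\gamma$ and the faces of all boxes have speed $O(1)$. Those on which $\chi_j$ depends at a given time have acceleration $O(1/h_j)$.
\end{enumerate}

\subsubsection*{Depths}
Let $G_0=0$ and $G_{k+1}(t)=3(t+2R)$. For $1\le j\le k$, fix a smooth deterministic function $G_j\ge0$ that vanishes outside the blocks of level $j$ and near their endpoints, such that
\[
G_j'\le3,\qquad G_j'=3\ \text{ while level $j$ is open},\qquad|G_j'|+|G_j''|\le C(j+1).
\]
This is possible: the slope rises to $3$ in phase 1, and $G_j$ returns to zero in phase 9. Put
\[
D_j=h_j^2+G_{j+1}-G_j,\qquad0\le j\le k.
\]
On a block of level $j$ we have $G_{j+1}'=3\ge G_j'$. Together with \eqref{scales}, this gives $h_j^2\le D_j\le C(k+1)h_j^2$ for $|t|\le2R$.

\subsubsection*{The two ends}
Let $\bar x=(t_1,\gamma(t_1))$. For $t\ge t_1$, put $\chi_j(x)=(1-\|x-\bar x\|^2/h_j^2)_+^2$. Let $\alpha(t)$ be a smooth step that increases from $0$ to $1$ on $[-2R,-R]$. Let $\omega=\alpha$ for $t\le R/2$, and let $\omega$ be a smooth step down to $0$ on $[R/2,R]$, with $|\omega'|\le3/R$. Let $\Psi\ge0$ be non-increasing and supported in $[0,R]$, with $\Psi(0)\le R/4$, with $\Psi'(\varrho)=-\frac14\min\{\varrho,1\}$ on $[0,R/2]$, and with $\Psi'$ being $1$-Lipschitz. The hard function is
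\begin{align}\label{hard}
f(x)=\frac{\|x\|^2}{2R}-\Phi(x),\qquad\Phi=\alpha(t)\sum_{j=0}^kD_j(t)\chi_j(t,y)+\omega(t)\Psi(\|y\|).
\end{align}
For large $C_0$, the function $\Phi$ is supported in $B(0,3R)$, and $0\le\Phi\le CR$.

\subsection{Smoothness and the P\L\ inequality}
Let $\mathcal{H}=\{x:\ t\ge t_1,\ \|x-\bar x\|\le10\}$.

\begin{proposition}\label{P.shape}
For suitable $\bar s$ and $C_0$, every realization of $f$ is $L_0$-smooth with $L_0=C(k+1)^2$. It is $1$-strongly convex on $\mathcal{H}$, and $\|\nabla f\|\ge c_1$ outside the interior of $\mathcal{H}$, where $c_1\in(0,1)$ is absolute. Moreover, $f-f^\star\le CR\|\nabla f\|^2$ on $\mathbb{R}^6$.
\end{proposition}
\begin{proof}
The squared distance to a box with centre $p$ and half-widths $w_i$ is $\sum_i(|y_i-p_i|-w_i)_+^2$. With (C), this shows that $\chi_j$ is continuously differentiable, that its gradient is $O(1/h_j)$, and that its gradient has Lipschitz constant $O(1/h_j^2)$. So each term of $\Phi$ is $C(k+1)$-smooth.

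For a bump, let $\varrho$ denote the distance to its centre. Then $1-\chi_j\le2\varrho/h_j$ and $D_j|\partial_\varrho\chi_j|\ge4\varrho\sqrt{\chi_j}$. Hence
\begin{align}\label{bump}
D_j|\partial_\varrho\chi_j|\ge\begin{cases}2h_j\chi_j&\text{if }\chi_j\le\frac12,\\2\varrho&\text{if }\chi_j>\frac12.\end{cases}
\end{align}

\emph{The range $R\le t\le t_1$.} We claim that at each point
\begin{align}\label{alt}
\partial_t\Phi\le C\|\nabla_y\Phi\|\qquad\text{or}\qquad|\partial_t\Phi-3|\le C\|\nabla_y\Phi\|,
\end{align}
with $C$ independent of $C_0$. At time $t$, the closed levels are $0,\dots,l$ for some $l$. Let $\varrho=\|y-\gamma(t)\|$. We use two observations. First, $|\partial_t\psi_X|\le C\|\nabla_y\psi_X\|$ for each box $X$, by (C). Second, for concentric boxes, the derivatives of the functions $\psi_X$ in any one coordinate of $y$ have the same sign, so their gradients in $y$ cannot cancel.

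Suppose first that $\varrho>h_l$. The closed levels vanish near the point. By (A), at most one open profile $\chi_j$ is not locally constant. Every open level has $D_j'=0$. So it suffices to show that $\partial_t\chi_j\le C\|\nabla_y\chi_j\|$. In phases 2, 3 and 8 this follows from the two observations. In phases 4 and 5 we have $\partial_t\chi_j=0$ by (B), and in phase 7 we have $\partial_t\chi_j\le0$. In phase 6, $\partial_t\chi_j=0$ outside the support of $\psi_E$. On that support, the third coordinate of $y-p$ is at least $-4h_j$, so $\psi_Q$ and $\psi_W$ are non-increasing in this coordinate. Also, $\psi_E$ has zero derivative in the direction $(1,\gamma')$. Hence $\partial_t\chi_j+\langle\gamma',\nabla_y\chi_j\rangle\le0$, as required.

Suppose now that $\varrho\le h_l$. All open profiles equal $1$ near the point, except possibly $\chi_{l+1}$ in phases 2 and 8, when it is concentric with the bumps. The two observations give
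\[
\sum_jD_j\|\nabla_y\chi_j\|\le C\|\nabla_y\Phi\|,\qquad|\partial_t\Phi-\Sigma|\le C\|\nabla_y\Phi\|,
\]
where $\Sigma=\sum_{j\le l}D_j'\chi_j$. Since $G_{l+1}'=3$ and $G_j'=0$ for $j<l$,
\[
\Sigma=3\chi_l-G_l'\,(\chi_l-\chi_{l-1}),
\]
the last term being absent if $l=0$. If $\chi_l\le\frac12$, then $|\Sigma|\le C(l+1)\chi_l\le Ch_l\chi_l$. If $\chi_l>\frac12$, then $|\Sigma-3|\le C\varrho$, because $(l+1)/h_{l-1}$ is bounded. In both cases \eqref{bump} yields \eqref{alt}.

Let $e_1$ be the unit vector in the $t$ direction. By \eqref{alt}, $\|e_1-\nabla\Phi\|\ge c_0$ for an absolute $c_0\in(0,\frac12]$. Choose $C_0$ so large that $\|x/R-e_1\|\le c_0/2$ on the part of the support of $\Phi$ where $t\ge R$. Then $\|\nabla f\|\ge c_0/2$ for $R\le t\le t_1$.

\emph{The range $t\le R$.} If $t\le-R$, then $\partial_t\Phi\ge0$ and so $\partial_tf\le-1$. If $|t|\le R$, then with $\varrho=\|y\|$,
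\[
\partial_tf=t/R-3\chi_k-\omega'\Psi,\qquad\|\nabla_yf\|\ge\varrho/R+D_k|\partial_\varrho\chi_k|+\omega|\Psi'|.
\]
Suppose that $\|\nabla_yf\|<0.01$. By \eqref{bump}, either $\chi_k\ge0.99$ or $\chi_k\le0.01$. In the first case, $\partial_tf\le1-2.97+0.75<-1$. In the second case, $1\le\varrho\le R/2$. This forces $\omega<1$, so $t>R/2$ and $\partial_tf\ge0.47$.

\emph{The range $t\ge t_1$.} Outside the support of $\Phi$ we have $\partial_tf\ge1$. On the support,
\[
\nabla f=\frac xR-3\chi_ke_1+g\,\frac{x-\bar x}{\|x-\bar x\|},\qquad g=\sum_jD_j|\partial_\varrho\chi_j|.
\]
If $g\ge4$, then $\|\nabla f\|\ge1$. If $g<4$ and $x\notin\mathcal{H}$, then \eqref{bump} gives $\chi_k\le2/h_k$, so $\partial_tf\ge\frac12$. On $\mathcal{H}$, the matrices $-D_j\nabla^2\chi_j$ have eigenvalues at least $3$ when $\bar s$ is large. The terms of the Hessian that involve $D_k'$ are $O(1/h_k^2)$. This proves strong convexity.

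Since $f$ is coercive, it has a minimizer $x^\star$, and this point must lie in $\mathcal{H}$. Strong convexity gives $f-f^\star\le\frac12\|\nabla f\|^2$ on $\mathcal{H}$. On the rest of $B(0,3R)$ we have $f-f^\star\le CR$ and $\|\nabla f\|\ge c_1$. Outside this ball, $f-f^\star\le C\|x\|^2/R$ and $\|\nabla f\|=\|x\|/R$.\qed
\end{proof}

\subsection{The information in one query}
Number the blocks of all levels in the order in which they end. Let $\xi_i$ collect the random choices of the $i$-th block: its chain increment $v$ and, if its level is positive, $q_1,q_2,u$. A block of level $j$ contains $M_j$ blocks, itself included, where $M_0=1$ and $M_j=m_jM_{j-1}+1$. As the $s_j$ grow doubly exponentially,
\[
M_j\le s_j\sum_{i\le j}s_i^{-1}\le s_j,\qquad M:=m_{k+1}M_k\ge\prod_{j=1}^{k+1}m_j\ge cS.
\]

We split $\Phi$ into pieces and give each piece an index. Consider a block of level $j\ge1$.
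\begin{itemize}
\item Its \emph{chamber} consists of $\sum_{l\le j}D_l\chi_l$ during phases 1--3 and of $D_j\chi_j^0$ during phases 4--7. It depends only on the centre $p$. Its index is the number of blocks that have ended when this block starts.
\item Its \emph{tail} is the rest of $\sum_{l\le j}D_l\chi_l$ during phases 5--9. Its index is the number of the block.
\end{itemize}
A block of level $0$ has only the tail $D_0\chi_0$. The part of $\Phi$ with $t<R$ has index $0$. The part with $t\ge t_1$, called the \emph{cap}, has index $M$. Let $f_i$ be $\|x\|^2/(2R)$ minus the pieces of index at most $i$, and let $Z_i$ be the union of the supports of the pieces of index $i$. This is the setting of Lemma \ref{L.reveal}, and all points of $\mathcal{H}$ have rank $M$.

\begin{proposition}\label{P.hide}
There is an absolute constant $A_0$ such that $\mathbb{E}[(r(x)-i)_+\mid\mathcal{F}_i]\le A_0$ for all $x$ and $i$.
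\end{proposition}
\begin{proof}
Fix $x=(t,y)$ and $i<M$. Consider first a block of level $j\ge1$ whose time interval contains $t$. We claim that, given all variables that precede its own,
\begin{align}\label{tube}
\mathbb{P}\big(\text{the departure has occurred by time $t$, and }\|y-\gamma(t)\|_\infty\le3h_j\big)\le C/s_j.
\end{align}
In phases 6--8, the event confines $u$ and the first two coordinates of $q_2$ to intervals of length $O(h_j)$. Its probability is thus $O((h_j/s_j)^3)=O(1/s_j)$. The same holds in phase 9, given $p'$, as long as $p'$ has weight at most $\frac12$. If $p'$ has larger weight, the event confines $p'$ to a cube of side $O(h_j)$, and \eqref{walk} applies. This proves \eqref{tube}.

From now on, all probabilities are conditional on $\mathcal{F}_i$. Call block $i+1$ and the blocks containing it \emph{current}. Their chambers have index at most $i$. So $r(x)>i$ is possible only in the following three cases. At a common endpoint of two time intervals, we add the two bounds.

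\emph{Case 1: $t$ lies in a block that comes $\nu\ge1$ places after a current block in the same chain.} Let $j$ be its level and $p$ its centre. Then $r(x)-i\le(\nu+1)M_j\le2\nu s_j$, so it suffices to show that $\mathbb{P}(r(x)>i)\le C/(\nu s_j)$. By \eqref{walk}, $\|y-p\|_\infty\le6s_j$ has probability at most $C/\nu$. With (A), this settles $j=0$, because $s_0$ is bounded. For $j\ge1$, the pieces belonging to this block and its sub-blocks can contain $x$ only if the event in \eqref{tube} occurs, or if $y-p$ is within distance $h_j$ of
\[
[-3b_j,3b_j]^5\cup\big([-2s_j,2s_j]^2\times[-5h_j,5h_j]^3\big).
\]
The first possibility has probability at most $(C/\nu)(C/s_j)$. The second confines $p$ to a set of volume $O(s_j^4)$, by \eqref{scales}. By \eqref{walk}, it has probability at most $C/(\nu s_j)$.

\emph{Case 2: $t$ lies in the time interval of the tail of a current block.} Let $j$ be its level. If $j=0$, then $r(x)-i\le1$. Let $j\ge1$, and let $\nu$ be the number of blocks in the chain of phase 4 whose numbers exceed $i$. Then
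\[
r(x)-i\le\nu M_{j-1}+1\le s_j.
\]
We may assume that $\nu\ge1$. By \eqref{tube}, the part of the tail after the departure contributes $O(1)$ to the expectation. Before the departure, (B) shows that the tail is supported where $\|y-\gamma(t)\|\le h_{j-1}=s_j^{1/2}$. At such times, $\gamma(t)$ is a convex combination of at most two of the following independent points: the endpoint of the chain, $q_1$ and $q_2$. One of them has weight at least $\frac12$. If it is the endpoint of the chain, then \eqref{walk} bounds the probability by
\[
Ch_{j-1}^5/(\nu s_{j-1}^5)\le C/(\nu s_{j-1}).
\]
If it is $q_1$ or $q_2$, the probability is at most
\[
Ch_{j-1}^5/(b_j^2h_j^3)=Cs_j^{-11/10}.
\]
In both cases the contribution is $O(1)$.

\emph{Case 3: $t\ge t_1$.} Let $\nu\ge1$ be the number of blocks of level $k$ whose numbers exceed $i$. Then $r(x)-i\le\nu s_k$. By \eqref{walk}, $x$ lies in the support of the cap with probability at most $Ch_k^5/(\nu s_k^5)\le C/(\nu s_k)$.\qed
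\end{proof}

\subsection{Proof of the lower bounds}
\begin{proof}[of Theorem \ref{T.S} ii)]
Take $x^1=0$, $\epsilon=c_1/2$ and $f$ as in \eqref{hard}. Then $L_0(f(0)-f^\star)/\epsilon^2\le C(k+1)^3S$. This is at most $K$ if $S=cK/(\log\log K)^3$ with a small $c$. By Proposition \ref{P.shape}, every point with $\|\nabla f(x)\|\le\epsilon$ has rank $M\ge cS$. By Lemma \ref{L.reveal}, Proposition \ref{P.hide} and Markov's inequality, $T$ queries find such a point with probability at most $6A_0T/M$.\qed
\end{proof}

\begin{proof}[of Theorem \ref{T.PL} ii)]
We nest independent copies of $f$. Put $\rho=c_1/L_0$ and $\lambda=\rho/(6R)$. By Proposition \ref{P.shape}, $B(x^\star,\rho)\subseteq\mathcal{H}$, and $\|\nabla f\|\ge\rho$ outside this ball. Let $\zeta$ be a smooth step that increases from $0$ to $1$ on $[\rho/2,\rho]$. Set $F_1=f$. Given $F_{m-1}$, take an independent copy $f$, write $z=x-x^\star$ and $g(z)=f(x)-f^\star$, and define
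\[
F_m(x)=f^\star+\zeta(\|z\|)\,g(z)+(1-\zeta(\|z\|))\,\lambda^2F_{m-1}(z/\lambda).
\]
Each $F_m$ equals $\|x\|^2/(2R)$ outside $B(0,3R)$. So on the annulus $\rho/2\le\|z\|\le\rho$,
\[
F_m-f^\star=\zeta g+(1-\zeta)\|z\|^2/(2R).
\]
It follows that all $F_m$ are $L$-smooth with $L=CL_0$. Also, $F_m^\star=f^\star+\lambda^2F_{m-1}^\star\ge-CR$, and $0\le f^\star-F_m^\star\le C\rho^2/R$.

We claim that $F_m-F_m^\star\le CR\|\nabla F_m\|^2$, with $C$ independent of $m$. For $\|z\|\le\rho/2$, the inequality is inherited from $F_{m-1}$ with the same constant. For $\|z\|\ge\rho$, it follows from Proposition \ref{P.shape} and $\|\nabla f\|\ge\rho$. On the annulus, strong convexity gives $g\ge\|z\|^2/(2R)$ and $\langle\nabla g,z\rangle\ge\max\{g,\|z\|^2\}$. Hence
\[
\langle\nabla F_m,z\rangle\ge\max\{F_m-f^\star,\ \|z\|^2/R\}.
\]
This yields $R\|\nabla F_m\|^2\ge F_m-f^\star$ and $\|\nabla F_m\|\ge\rho/(2R)$, which proves the claim. The same estimates show that $\|\nabla F_m\|\ge c_1\lambda^{m-1}$ outside the innermost copy of $\mathcal{H}$. There, $L$-smoothness gives
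\begin{align}\label{ratio}
\frac{F_m(x)-F_m^\star}{F_m(0)-F_m^\star}\ge\frac{c\,\lambda^{2(m-1)}}{LR}.
\end{align}

Take $S=c_2\kappa/(\log\log\kappa)^3$, so that $LR\le Cc_2\kappa$. If $c_2$ is small enough, then $F_m$ satisfies \eqref{PL} with $\mu_p=L/\kappa$, we have $\lambda\ge1/\kappa$, and the right side of \eqref{ratio} exceeds $\kappa^{-(2m-1)}$. Let $m$ be the largest integer with $\epsilon\le\kappa^{-(2m-1)}$. As $\epsilon\le1/\kappa$, we have $m\ge\log(1/\epsilon)/(3\log\kappa)$. A successful method started at $0$ must reach the innermost copy of $\mathcal{H}$.

Concatenate the variables of the $m$ copies, starting with the outermost. Give the gluing modification, and the index-$0$ pieces of the next copy, the index of the preceding cap. They are supported in that cap, and so are all later pieces. By Case 3 above, a fixed point lies in a cap that has not yet been revealed with conditional probability at most $C/s_k\le\frac12$. Induction on the number of copies therefore gives the hypothesis of Lemma \ref{L.reveal} with $A=2A_0$. Points of the innermost copy of $\mathcal{H}$ have rank $mM$. Hence $T$ queries succeed with probability at most $12A_0T/(mM)$, and $\mathsf{P}_6(\kappa,\epsilon)\ge cmS$.\qed
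\end{proof}

\section{Concluding remarks}
We have shown that, for smooth functions satisfying the P\L\ inequality, randomized methods can lower the exponent of $\kappa$ in the complexity of the gradient method exactly when $n\le5$. The same threshold governs the search for stationary points on $\mathbb{R}^n$.

Several questions remain open. We have not determined the optimal exponents for $n=3,4,5$, and the gain obtained in Section \ref{sec.upper} is very small. For $n\ge6$, our bounds leave a gap of order $(\log\log K)^3$ for stationary points, and a further factor $\log\kappa$ under the P\L\ inequality. It would also be interesting to know how the complexity in fixed dimension depends on a separate lower curvature bound, as in the function classes of \cite{AKZ}.

\end{document}
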